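# Switching Level Sets of Bistable Monotone Systems and a Sharp Strength–Duration Law for Additive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switching function uses the dominant Koopman eigenfunction to measure the effect of a pulse of magnitude $\mu$ and length $\tau$ on a bistable system. Sootla, Mauroy and Gonçalves proved that its level sets are monotone when the system is monotone. We strengthen their theorem. If the input is additive and the actuated states decay at rate at most $L$, the switching function satisfies three inequalities. They imply that the threshold magnitude $M(\tau)$ has $M(\tau)(1-e^{-L\tau})$ nonincreasing and $M(\tau)(e^{L\tau}-1)$ nondecreasing. When the dominant decay rate is less than $L$, these conditions characterize switching functions and threshold curves up to pointwise limits. For general inputs, we remove the strict monotonicity hypothesis previously used to make the nonzero level sets graphs. We prove that the level sets are connected if the dominant left eigenvector is positive, and can be disconnected otherwise. The three inequalities and the connectedness result extend to systems that are eventually monotone along forced trajectories. Eventual monotonicity of the unforced system alone is not enough.

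## 1. Introduction

Genetic circuits such as the toggle switch (Gardner et al., 2000) are hard to regulate by feedback, so they are often driven by a single dose of an inducer. The dose is modeled by a pulse

$$u(t)=\mu h(t,\tau),\qquad h(t,\tau)=\begin{cases}1&0\le t\le\tau,\\0&t>\tau.\end{cases}\tag{1}$$

A designer needs to know how magnitude can be traded against length. In electrophysiology this trade-off is called the strength–duration curve. For a leaky integrator with decay rate $L$ and a fixed threshold, it is $\mu(1-e^{-L\tau})=\text{const}$ (Lapicque, 1907).

For monotone bistable systems, Sootla et al. (2016a) showed that the boundary of the set of switching pulses, the *switching separatrix*, is monotone. They showed that it is a graph if the system is strongly monotone and the boundary between the basins is unordered. Sootla et al. (2016b) introduced the *switching function* $r(\mu,\tau)$, whose level sets collect the pulses after which the system converges synchronously. Their main theorem states that these level sets are monotone. For the positive levels to be graphs, it requires the input to raise every state strictly. That paper leaves open the connectedness of the level sets and the case of eventually monotone systems. Later, Sootla et al. (2018, Lemma 1) obtained positive partial derivatives of $r$ for monotone systems with a strictly positive eigenfunction gradient and a vector field strictly increasing in the input. These results give the sign of the slope of a level curve but not its size.

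In this paper, we bound the slope from both sides for additive inputs, on the separatrix and on the nonnegative levels (Theorem 6). The bounds depend only on the decay rate of the actuated states, and Lapicque's curve is one of the two extreme cases. We also prove a converse: apart from one borderline value of the dominant eigenvalue, every lower semicontinuous function obeying our inequalities and finite somewhere is a limit of switching functions of three-state monotone systems (Theorem 7).

For general inputs, Theorem 5 removes the extra hypothesis of Sootla et al. (2016b). It also proves connectedness under a condition at the target fixed point, and extends order-convexity and connectedness to systems that are eventually monotone along forced trajectories. Counterexamples show that both open questions have negative answers without such conditions.

Section 2 collects the background, Section 3 states the results, and Section 4 gives examples and counterexamples. The theorems are proved in the appendices.

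## 2. Preliminaries

We study the system

$$\dot x=f(x,u),\qquad x\in\mathcal D\subseteq\mathbb R^n,\quad u\ge0.\tag{2}$$

Inputs are piecewise constant with finitely many jumps. The flow is $\phi(t,x,u)$, and $J(x)=\partial_xf(x,0)$. We write $x\succeq y$ if $x-y\in\mathbb R^n_{\ge0}$, $x\succ y$ if also $x\ne y$, and $x\gg y$ if $x-y\in\mathbb R^n_{>0}$.

Throughout, $f$ is defined for $x$ in a neighborhood of $\mathcal D$, and solutions starting in $\mathcal D$ stay there for all $t\ge0$. The set $\mathcal D$ is the closure of its interior and is *p-convex*: it contains the segment between any two of its ordered points. A set is *order-convex* if, along with $x\preceq y$, it contains every $z$ with $x\preceq z\preceq y$.

*Koopman Operator.* The Koopman semigroup of the unforced system maps a function $g$ to $g\circ\phi(t,\cdot,0)$. We need only its dominant eigenfunction, provided by the following case of Theorem 1 of Kvalheim and Revzen (2021).

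**Proposition 1.** Let $f(\cdot,0)\in C^2$ have a stable hyperbolic fixed point $x^\bullet$ with basin $\mathcal B(x^\bullet)$. Let $J(x^\bullet)$ have a simple real eigenvalue $\lambda_1=-\kappa$ exceeding the real parts of all the others, with left eigenvector $w_1$. Then

$$s(x)=\lim_{t\to\infty}e^{\kappa t}w_1^T(\phi(t,x,0)-x^\bullet)\tag{3}$$

defines a $C^1$ function on $\mathcal B(x^\bullet)$ with $\nabla s(x^\bullet)=w_1$ and

$$s(\phi(t,x,0))=e^{-\kappa t}s(x).\tag{4}$$

We set $s=-\infty$ outside $\mathcal B(x^\bullet)$, so that (4) holds on all of $\mathcal D$.

*Monotone and Eventually Monotone Systems.* System (2) is *monotone* if $x\preceq y$ and $u\le v$ imply $\phi(t,x,u)\preceq\phi(t,y,v)$ for all $t\ge0$. In that case $\partial_x\phi$ is entrywise nonnegative, $\partial_xf$ has nonnegative off-diagonal entries, and $f$ is nondecreasing in $u$ (Angeli and Sontag, 2003). The next definition adapts the flows with eventually positive derivatives of Hirsch (1985) to control systems.

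**Definition 2.** System (2) is *eventually monotone under inputs* if $f$ is nondecreasing in $u$ and, for every $N>0$, there is $t_0\ge0$ such that $\partial_x\phi(t,x,u)$ is entrywise nonnegative whenever $t\ge t_0$, $x\in\mathcal D$, $|x|\le N$ and $0\le u\le Nh(\cdot,N)$.

Monotone systems satisfy this with $t_0=0$. Under Definition 2, the rank-one limit of $e^{\kappa t}e^{J(x^\bullet)t}$ is nonnegative. We can therefore choose $w_1\succ0$, and we normalize it by $|w_1|=1$. If the system is monotone and $J(x^\bullet)$ is irreducible, the Perron–Frobenius theorem gives $w_1\gg0$.

## 3. Trading Magnitude for Length in Switching Pulses

We work under the bistability assumptions of Sootla et al. (2016b).

- **A1.** The field $f$ is continuous, and it is $C^2$ in $x$ for each $u$.
- **A2.** The unforced system has two stable hyperbolic fixed points $x^\ast$ and $x^\bullet$, the union of their basins is dense in $\mathcal D$, and $J(x^\bullet)$ is as in Proposition 1.
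- **A3.** Trajectories from $x^\ast$ driven by pulses (1) stay in $\operatorname{int}\mathcal D$, and at least one of them converges to $x^\bullet$.

**Definition 3** (Sootla et al., 2016b). Let $X(\mu,\tau)=\phi(\tau,x^\ast,\mu)$. The *switching function* is $r(\mu,\tau)=s(X(\mu,\tau))$, for $(\mu,\tau)\in\mathbb R^2_{>0}$.

The *switching set* $\mathcal S=\{r>-\infty\}$ is open. On it, $r$ is continuous, and differentiable in $\tau$. In particular, $r$ is lower semicontinuous on $\mathbb R^2_{>0}$. The separatrix $\partial\mathcal S$ is the boundary of $\mathcal S$ in $\mathbb R^2_{>0}$. For $\alpha>0$, put

$$\mathcal S^\alpha=\{|r|\le\alpha\},\qquad\partial_\pm\mathcal S^\alpha=\{r=\pm\alpha\}.$$

The theorem we improve is the following.

**Proposition 4** (Sootla et al., 2016b). Let (2) be monotone and satisfy A1–A3. Then $\mathcal S^\alpha$ is order-convex. For two points of $\partial_+\mathcal S^\alpha$, $\tau_1<\tau_2$ implies $\mu_1\ge\mu_2$. For two points of $\partial_-\mathcal S^\alpha$, it implies $\mu_1>\mu_2$. The strict conclusion also holds on $\partial_+\mathcal S^\alpha$ if

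$$\phi(t,x,\mu)\gg\phi(t,x,\nu)\quad\text{for all }x,\ t>0,\ \mu>\nu\ge0.\tag{5}$$

We call a set a *decreasing graph* over $I$ if it equals $\{(\mu,T(\mu)):\mu\in I\}$, where $I\subseteq\mathbb R_{>0}$ is open, possibly empty, and $T$ is continuous and nonincreasing. On such a set, $\tau_1<\tau_2$ implies $\mu_1>\mu_2$.

For a monotone system, a *decay bound* for the pulse $(\mu,\tau)$ is a number $\ell>0$ such that $\partial f_i/\partial x_i(x,u)\ge-\ell$ for all $i$, for $u\in\{0,\mu\}$, and for $x$ on the segments from $x^\ast$ to $X(\mu,t)$, $0\le t\le\tau$. Every pulse has a decay bound, by compactness.

**Theorem 5.** Let (2) satisfy A1–A3 and be eventually monotone under inputs.

(i) The function $r$ is nondecreasing in $\mu$ and in $\tau$, and $e^{\kappa\tau}r$ is nondecreasing in $\tau$. The sets $\mathcal S$ and $\mathcal S^\alpha$ are order-convex, and $\partial_-\mathcal S^\alpha$ is a decreasing graph for every $\alpha>0$.

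(ii) If $w_1\gg0$, then $r:\mathbb R^2_{>0}\to[-\infty,\infty)$ is continuous and $\partial_\tau r>0$ on $\mathcal S$. Every nonempty level set $\{r=a\}$, $a\in\mathbb R$, is a decreasing graph over a half-line, and hence is connected. For $a<0$, this half-line is the projection of $\mathcal S$ on the $\mu$-axis.

(iii) If the system is monotone and $\ell$ is a decay bound for $(\mu,\tau)\in\mathcal S$, then

$$\partial_\tau r(\mu,\tau)\ge\frac{\kappa\,r(\mu,\tau)}{e^{\ell\tau}-1}.\tag{6}$$

Consequently $\partial_+\mathcal S^\alpha$ is a decreasing graph for every $\alpha>0$, without assumption (5).

(iv) Let the system be monotone. Suppose that $(f(x,\mu)-f(x,0))/\psi(\mu)$ is nonincreasing in $\mu>0$ for every $x$, where $\psi$ is positive, continuous and nondecreasing. If $\ell$ is a decay bound for $(\mu_2,\tau_2)$, then $r(\mu_1,\tau_1)\le r(\mu_2,\tau_2)$ whenever

$$\tau_1\le\tau_2,\qquad\psi(\mu_1)(1-e^{-\ell\tau_1})\le\psi(\mu_2)(1-e^{-\ell\tau_2}).\tag{7}$$

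Moreover, $\partial\mathcal S$ is a decreasing graph over a half-line.

The proof is in Appendix A. For monotone systems, the monotonicity properties in (i) and the positivity of $\partial_\tau r$ in (ii) are essentially due to Sootla et al. (2016b, 2018). Part (iv), with $\psi(\mu)=\mu$, covers every control-affine monotone system satisfying A1–A3, with no strong monotonicity.

We now turn to additive inputs.

- **A4.** We have $f(x,u)=f(x,0)+bu$ and $\mathcal D+\mathbb R_{\ge0}b\subseteq\mathcal D$. There is $L>0$ with $J(x)b\succeq-Lb$ on $\mathcal D$.

For a monotone system in which only $x_1$ is actuated, the last condition says that $\partial f_1/\partial x_1\ge-L$. It places no restriction on the other equations.

**Theorem 6.** Let (2) satisfy A1–A4 and be eventually monotone under inputs.

(i) Let $\tau_1<\tau_2$ and $r_i=r(\mu_i,\tau_i)$. Then

$$\begin{aligned}
&\text{(R1)}&\mu_1(1-e^{-L\tau_1})=\mu_2(1-e^{-L\tau_2})\ &\Longrightarrow\ r_1\le r_2,\\
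&\text{(R2)}&\mu_1(e^{L\tau_1}-1)=\mu_2(e^{L\tau_2}-1)\ &\Longrightarrow\ e^{\kappa\tau_1}r_1\ge e^{\kappa\tau_2}r_2,\\
&\text{(R3)}&\mu_1=\mu_2\ &\Longrightarrow\ e^{\kappa\tau_1}r_1\le e^{\kappa\tau_2}r_2.
\end{aligned}$$

(ii) Let $a=-\infty$, or let $a\ge0$ with $\{r>a\}$ nonempty. Then $M_a(\tau)=\inf\{\mu:r(\mu,\tau)>a\}$ is positive and finite for every $\tau>0$, and $M=M_a$ satisfies

$$\frac{e^{L\tau_1}-1}{e^{L\tau_2}-1}\le\frac{M(\tau_2)}{M(\tau_1)}\le\frac{1-e^{-L\tau_1}}{1-e^{-L\tau_2}},\qquad0<\tau_1<\tau_2.\tag{8}$$

The separatrix is the curve $\mu=M_{-\infty}(\tau)$. If $w_1\gg0$ and $a\ge0$, then $\{r=a\}$ is the curve $\mu=M_a(\tau)$.

Law (8) is equivalent to $\ln\big(M(\tau)\sinh(L\tau/2)\big)$ being Lipschitz with constant $L/2$. The next result shows that no further condition preserved by pointwise limits can be added.

**Theorem 7.** Fix $0<\kappa<L$. Let $\mathcal C$ be the class of systems satisfying the hypotheses of Theorem 6 with these constants. Let $\rho:\mathbb R^2_{>0}\to[-\infty,\infty)$ be lower semicontinuous and not identically $-\infty$.

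(i) The function $\rho$ is a pointwise limit of switching functions of systems in $\mathcal C$ if and only if it satisfies (R1)–(R3).

(ii) A function $M:\mathbb R_{>0}\to\mathbb R_{>0}$ is a pointwise limit of separatrices $M_{-\infty}$ of systems in $\mathcal C$ if and only if it satisfies (8).

(iii) If A4 is dropped from the definition of $\mathcal C$, then $\rho$ is a pointwise limit of switching functions if and only if it is nondecreasing in $\mu$ and $\tau$ and satisfies (R3).

The approximating systems can be taken monotone and $C^\infty$, on $\mathbb R^3$ in (i) and (ii), and on $\mathbb R^2$ in (iii).

Theorems 6 and 7 are proved in Appendices B and C. The only value of $\kappa$ left out of Theorem 7 is $\kappa=L$. Indeed, under the hypotheses of Theorem 6, the vector $e^{Lt}e^{J(x^\bullet)t}b$ is nonzero, nonnegative and nondecreasing for large $t$, which forces $\kappa\le L$.

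## 4. Examples

Several examples use the scalar bistable field

$$q(y)=\frac{y(1-y^2)}{1+y^2}.\tag{9}$$

It satisfies $q'(\pm1)=-1$, $q'(0)=1$ and $|q'|\le2$. Also $q\ge-2/5$ on $[-1,0]$, and $q\le-1/10$ on $[-1/2,-1/4]$. For $\varepsilon>0$, every solution of $\dot y=\varepsilon q(y)+o(1)$ converges to $-1$, $0$ or $1$. This is because it is bounded and, at large times, can cross a point where $q\neq0$ in one direction only.

*Generalized Repressilator.* Consider a ring with an even number of species,

$$\dot x_1=g(x_n)-Lx_1+u,\qquad\dot x_i=g(x_{i-1})-Lx_i,\quad i=2,\dots,n,$$

where $g>0$ and $g'<0$ on $\mathbb R_{>0}$. Sootla et al. (2016b) take $n=8$, $L=1$ and $g(x)=1+100/(1+x^2)$. After changing the signs of the even coordinates, the system is monotone, A4 holds, and $J(x^\bullet)$ is irreducible. Whenever A1–A3 hold, all nonempty finite level sets of $r$ are therefore connected. Moreover, one measured threshold $M(\tau_0)$ confines the whole separatrix between the curves

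$$\mu=M(\tau_0)\frac{1-e^{-L\tau_0}}{1-e^{-L\tau}}\qquad\text{and}\qquad\mu=M(\tau_0)\frac{e^{L\tau_0}-1}{e^{L\tau}-1}.$$

This requires no knowledge of $g$ or $n$.

*A Network with a Negative Coupling.* Let $b\gg0$ and

$$\dot x=Ax+\varepsilon\begin{pmatrix}q(x_1)\\q(x_2)\\q(x_3)\end{pmatrix}+bu,\qquad A=\begin{pmatrix}-3&4&-1\\4&-8&4\\-1&4&-3\end{pmatrix}.$$

The interaction graph has a negative cycle, so the system is not monotone for any orthant. The matrix $A$ has eigenvalues $0,-2,-12$, and $e^{At}\to\mathbf 1\mathbf 1^T/3$. Hence $e^{At}$ is entrywise positive on some interval $[t_0,2t_0]$. For small $\varepsilon>0$, the same holds for $\partial_x\phi(t,x,u)$, uniformly in $x$ and $u$. Taking products extends this to all $t\ge t_0$, so Definition 2 is satisfied.

When $u=0$, the distance to the diagonal decays at rate at least $2-2\varepsilon$, and the mean of the coordinates satisfies $\dot y=\varepsilon q(y)+o(1)$. The origin is a hyperbolic saddle, so A2 holds with $x^\ast=-\mathbf 1$, $x^\bullet=\mathbf 1$ and $w_1\gg0$. A short, strong pulse lifts the state above $\mathbf 1$, which gives A3. Assumption A4 holds because $J$ is bounded and $b\gg0$. Thus Theorem 5(i)–(ii) and Theorem 6 apply.

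*A Disconnected Level Set.* Consider the monotone system

$$\dot x_1=q(x_1)+u,\qquad\dot x_2=\tfrac12(\beta(u)-x_2),$$

with $\beta$ smooth and increasing and $\beta(0)=0$. It satisfies A1–A3 with $x^\ast=(-1,0)$, $x^\bullet=(1,0)$ and $w_1=(0,1)^T$. For $\mu\ge1$, a pulse switches exactly when $\tau>T(\mu)=\int_{-1}^0(q(y)+\mu)^{-1}dy$, and then $r=\beta(\mu)(1-e^{-\tau/2})$.

The level set $\{r=1\}$ therefore contains a pulse of magnitude $\mu\ge1$ if and only if

$$1<\beta(\mu)<\Theta(\mu):=(1-e^{-T(\mu)/2})^{-1}.$$

Since $\Theta$ is strictly increasing, we can choose $\beta$ with

$$1<\beta(1)<\Theta(1)<\Theta(2)<\beta(2)<\beta(3)<\Theta(3).$$

Then $\partial_+\mathcal S^1$ meets the lines $\mu=1$ and $\mu=3$ but not $\mu=2$. So the hypothesis $w_1\gg0$ cannot be deleted from Theorem 5(ii). Taking $\beta=0$ instead gives $r=0$ on $\mathcal S$, so the zero level must be excluded in Theorem 5(iii).

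*An Eventually Monotone Unforced System.* Sootla and Mauroy (2018) define eventual monotonicity for systems without inputs. This property does not imply Proposition 4, even if it is strong and uniform and the input is additive and nonnegative. Consider

$$\dot p=u-p,\qquad\dot y=\varepsilon(q(y)+G(p)).$$

Here $G$ is smooth, $G(0)=0$, $|G'|\le C$, $G(p)/p\ge\gamma>0$ for $p\ne0$, $G(1)=G(3)=1$ and $G(2)=1/10$. Assumptions A1 and A2 hold, with stable points $(0,\pm1)$ and a saddle at the origin. We use the standard order in the coordinates $x=(p+y,y)$, in which $b=(1,0)^T$.

For $u=0$, the variational equation gives $\delta p=e^{-t}\delta p_0$ and $\delta y=E(t)(\delta y_0+\varepsilon I(t)\delta p_0)$, where

$$E(t)=\exp\Big(\varepsilon\int_0^tq'(y(\xi))\,d\xi\Big),\qquad I(t)=\int_0^t\frac{G'(p_0e^{-\xi})e^{-\xi}}{E(\xi)}\,d\xi.$$

Since $e^{-2\varepsilon t}\le E(t)\le e^{2\varepsilon t}$, for $\varepsilon<1/2$ we have

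$$\Big|I(t)-\frac{G(p_0)}{p_0}\Big|\le C\Big(\frac{2\varepsilon}{1-2\varepsilon}+e^{-t}\Big),$$

with the quotient read as $G'(0)$ at $p_0=0$. For small $\varepsilon$, there is thus a $t_0$, independent of the initial state, such that $0<\varepsilon I(t)\le1/2$ and $E(t)/2>e^{-t}$ for $t\ge t_0$. The coordinate directions of $x$ are $(\delta p_0,\delta y_0)=(1,0)$ and $(-1,1)$. Both give $\delta y>0$ and $\delta p+\delta y>0$. Hence $\partial_x\phi(t,x,0)$ is entrywise positive on $\mathbb R^2$ for $t\ge t_0$.

A pulse switches the system exactly when $y$ becomes positive. Long pulses with $\mu=1$ or $\mu=3$ do so, because $G(\mu)=1>2/5$. For $\mu=2$ and any $\tau$, we have $G(p(t))\le1/10+\eta(t)$, where $\eta(t)=2Ce^{-t}$ for $t\le\tau$ and $\eta(t)=2Ce^{-(t-\tau)}$ afterwards. Crossing $[-1/2,-1/4]$ would then require $1/4\le\varepsilon\int_0^\infty\eta\le4C\varepsilon$, which fails for small $\varepsilon$. So $\mathcal S$, and $\mathcal S^\alpha$ for all large $\alpha$, is neither order-convex nor connected.

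## 5. Conclusion

For bistable monotone systems with additive input and $\kappa<L$, inequalities (R1)–(R3) describe the switching functions up to pointwise limits, and law (8) describes the separatrices. For arbitrary monotone inputs, the nonzero level sets are graphs, and they are connected when $w_1\gg0$. The inequalities and connectedness persist under eventual monotonicity along forced trajectories.

We have not determined which functions are realized exactly, or whether the separatrix of a monotone system is always a graph without the condition on $\psi$. Nor have we checked Definition 2 for the toxin–antitoxin model of Sootla et al. (2016b). The last example shows that eventual monotonicity of its unforced flow cannot by itself explain the monotone curves observed there.

## References

Alekseev, V.M. (1961). An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ. Ser. I Mat. Meh.*, 2, 28–36.

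Angeli, D. and Sontag, E.D. (2003). Monotone control systems. *IEEE Trans. Autom. Control*, 48, 1684–1698.

Gardner, T., Cantor, C.R., and Collins, J.J. (2000). Construction of a genetic toggle switch in *Escherichia coli*. *Nature*, 403, 339–342.

Goh, B.S. (1966). The second variation for the singular Bolza problem. *SIAM J. Control*, 4, 309–325.

Hirsch, M.W. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM J. Math. Anal.*, 16, 423–439.

Kvalheim, M.D. and Revzen, S. (2021). Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 425. arXiv:1911.11996.

Lapicque, L. (1907). Recherches quantitatives sur l'excitation électrique des nerfs traitée comme une polarisation. *J. Physiol. Pathol. Gén.*, 9, 620–635.

Sootla, A. and Mauroy, A. (2018). Operator-theoretic characterization of eventually monotone systems. *IEEE Control Syst. Lett.*, 2. arXiv:1510.01149.

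Sootla, A., Oyarzún, D., Angeli, D., and Stan, G.-B. (2016a). Shaping pulses to control bistable systems: Analysis, computation and counterexamples. *Automatica*, 63, 254–264. arXiv:1409.6150.

Sootla, A., Mauroy, A., and Gonçalves, J. (2016b). Shaping pulses to control bistable monotone systems using Koopman operator. arXiv:1605.06252.

Sootla, A., Mauroy, A., and Ernst, D. (2018). An optimal control formulation of pulse-based control using Koopman operator. *Automatica*, 91. arXiv:1707.08462.

## Appendix A. Proof of Theorem 5

We begin with two technical results. The first uses the variation of constants formula of Alekseev (1961): for a continuous, piecewise $C^1$ curve $z$ in $\mathcal D$ and an input $u$,

$$z(t)-\phi(t,z(0),u)=\int_0^t\partial_x\phi\big(t-\xi,z(\xi),u(\xi+\cdot)\big)\big[\dot z(\xi)-f(z(\xi),u(\xi))\big]\,d\xi.\tag{A.1}$$

It follows by differentiating $\xi\mapsto\phi(t-\xi,z(\xi),u(\xi+\cdot))$. We call the bracket the *defect* of $z$. Suppose that $u$ and the defect vanish after some time, and that the defect is everywhere $\succeq0$ or everywhere $\preceq0$. Under Definition 2, the left side of (A.1) then has the same sign for all large $t$.

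Write $x_u(t)=\phi(t,x^\ast,u)$. For a *delayed pulse* $u=\mu1_{[d,d+\tau]}$ with $d\ge0$, the trajectory $x_u$ stays in $\operatorname{int}\mathcal D$ by A3. By (4),

$$R(u):=e^{\kappa(d+\tau)}r(\mu,\tau)=e^{\kappa t}s(x_u(t))\qquad\text{for }t\ge d+\tau.\tag{A.2}$$

**Proposition 8.** Let (2) satisfy A1–A3 and be eventually monotone under inputs.

(a) If $x\preceq y$ in $\operatorname{int}\mathcal D$, then $s(x)\le s(y)$.

(b) If $u\le v$ are delayed pulses, then $R(u)\le R(v)$.

Inside the basin, (a) is due to Sootla and Mauroy (2018).

*Proof.* Let $u\le v$ be inputs that vanish after some time. The defect of $x_v$ with respect to $u$ is $f(x_v,v)-f(x_v,u)\succeq0$. Hence $x_u(t)\preceq x_v(t)$ for large $t$. Taking $u=0$ and a switching pulse $v$ gives $x^\ast\prec x^\bullet$.

By integrating $\partial_x\phi$ along segments, ordered initial states have ordered unforced trajectories after a time that is uniform on bounded sets. In (a), we may assume $x\in\mathcal B(x^\bullet)$. By A2, some $z\gg y$ lies in one of the two basins. It cannot lie in $\mathcal B(x^\ast)$, since that would give $x^\bullet\preceq x^\ast$. The trajectory of $y$ is thus eventually between two trajectories converging to $x^\bullet$, so $y\in\mathcal B(x^\bullet)$. Now (3) and $w_1\succ0$ give (a).

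Part (b) follows from (a), the first paragraph and (A.2). ∎

**Proposition 9.** Let (2) be monotone and satisfy A1–A3, and let $\ell$ be a decay bound for $(\mu,\tau)$. For $0\le t\le\tau$ and $x=X(\mu,t)$,

$$f(x,\mu)-f(x,0)\preceq e^{\ell t}f(x,\mu).\tag{A.3}$$

*Proof.* The velocity $V(t)=f(X(\mu,t),\mu)$ satisfies $\dot V=\partial_xf(X(\mu,t),\mu)V$, and $V(0)\succeq f(x^\ast,0)=0$. The matrix $\partial_xf+\ell I$ is nonnegative along the trajectory, so $e^{\ell t}V(t)$ is nonnegative and nondecreasing. Therefore

$$0\preceq x-x^\ast=\int_0^tV(\xi)\,d\xi\preceq V(t)\int_0^te^{\ell(t-\xi)}d\xi=\frac{e^{\ell t}-1}{\ell}V(t).$$

The matrix $J+\ell I$ is nonnegative on the segment from $x^\ast$ to $x$. Integrating along it gives

$$f(x,0)\succeq-\ell(x-x^\ast)\succeq-(e^{\ell t}-1)V(t),$$

which is (A.3). ∎

*Proof of Theorem 5.* (i) For $\mu_1\le\mu_2$ and $\tau_1\le\tau_2$, apply Proposition 8(b) to the three pairs

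$$\mu_11_{[0,\tau]}\le\mu_21_{[0,\tau]},\qquad\mu1_{[\tau_2-\tau_1,\tau_2]}\le\mu1_{[0,\tau_2]},\qquad\mu1_{[0,\tau_1]}\le\mu1_{[0,\tau_2]}.$$

This gives the three monotonicity properties, in the order stated. Order-convexity follows from the first two.

We claim that $\{r=a\}$, for $a\in\mathbb R$, is a decreasing graph whenever $\partial_\tau r>0$ on it. Since $r$ is nondecreasing in $\tau$, the set has at most one point $(\mu,T(\mu))$ for each $\mu$. At such a point and for small $\delta>0$,

$$r(\mu,T(\mu)-\delta)<a<r(\mu,T(\mu)+\delta).$$

These inequalities persist when the first argument is perturbed, because $r$ is continuous on the open set $\mathcal S$. By the intermediate value theorem, the domain of $T$ is open and $T$ is continuous. If $\mu_1<\mu_2$ and $T(\mu_1)<T(\mu_2)$, then $a=r(\mu_2,T(\mu_2))\ge r(\mu_1,T(\mu_2))>a$, a contradiction. This proves the claim.

The third monotonicity property gives $\partial_\tau r\ge-\kappa r$ on $\mathcal S$. So the claim applies to every $a<0$.

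(ii) Let $(\mu,\tau)\in\mathcal S$. We have $\partial_\tau X=\partial_x\phi(\tau,x^\ast,\mu)f(x^\ast,\mu)$. Differentiating $r=e^{\kappa t}s(\phi(t,X,0))$ gives, for every $t\ge0$,

$$\partial_\tau r=e^{\kappa t}\,\nabla s(\phi(t,X,0))^T\,\partial_x\phi\big(t+\tau,x^\ast,\mu h(\cdot,\tau)\big)\,f(x^\ast,\mu).$$

For large $t$, the gradient is close to $w_1\gg0$, and the matrix is nonnegative and invertible. Also $f(x^\ast,\mu)\succ0$, since otherwise the pulse would not move the state. Hence $\partial_\tau r>0$.

Suppose that $r$ is not continuous. Then there are points $x_k=X(\mu_k,\tau_k)$ with $s(x_k)\ge a>-\infty$ that converge to some $\bar x\in\operatorname{int}\mathcal D\setminus\mathcal B(x^\bullet)$. Choose $z\gg\bar x$ in $\operatorname{int}\mathcal D$. For large $k$ we have $z\succeq x_k$, so $z\in\mathcal B(x^\bullet)$ by Proposition 8(a).

Since $s(x^\bullet)=0$ and $\nabla s(x^\bullet)\gg0$, there is a closed ball $\mathcal N$ centered at $x^\bullet$ such that $\mathcal N\cap\mathcal D\subseteq\mathcal B(x^\bullet)$ and $s(x)<0$ for all $x\prec x^\bullet$ in $\mathcal N\cap\mathcal D$. The unforced trajectory of $\bar x$ misses $\mathcal N$. Hence the first time $t_k$ at which the trajectory of $x_k$ meets $\mathcal N$ tends to infinity.

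Along a subsequence, $\phi(t_k,x_k,0)\to y\in\partial\mathcal N$. For large $k$, we have $\phi(t_k,x_k,0)\preceq\phi(t_k,z,0)$, and the right side tends to $x^\bullet$. Thus $y\prec x^\bullet$ and $s(y)<0$. But $s(y)=\lim e^{-\kappa t_k}s(x_k)\ge0$. This contradiction proves continuity.

For each $\mu$, $r(\mu,\tau)=-\infty$ when $\tau$ is small. By continuity and $\partial_\tau r>0$, the domain of the decreasing graph $\{r=a\}$ is $\{\mu:\sup_\tau r(\mu,\tau)>a\}$. By (i), this open set is empty or a half-line. If $(\mu,\tau_0)\in\mathcal S$, then $r(\mu,\tau)\ge e^{-\kappa(\tau-\tau_0)}r(\mu,\tau_0)$ for $\tau\ge\tau_0$. The supremum is therefore nonnegative, which proves the statement for $a<0$.

(iii) Proposition 8(a) gives $\nabla s(X(\mu,\tau))\succeq0$, and (4) gives $\nabla s^Tf(\cdot,0)=-\kappa s$. Multiplying (A.3) at $t=\tau$ by this gradient yields $\partial_\tau r+\kappa r\le e^{\ell\tau}\partial_\tau r$, which is (6). The claim in (i) now applies to every $a>0$.

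(iv) By (i), we may assume $\mu_1>\mu_2$. Put $K=\psi(\mu_1)/\psi(\mu_2)\ge1$. By (7), the equation

$$1-e^{-\ell\sigma(t)}=K(1-e^{-\ell t})$$

defines a map $\sigma:[0,\tau_1]\to[0,\tau_2]$, with $\sigma(0)=0$ and $\dot\sigma=1+(K-1)e^{\ell\sigma}$. Let $z(t)=X(\mu_2,\sigma(t))$. The hypothesis on $\psi$ and (A.3) give

$$f(z,\mu_1)\preceq f(z,\mu_2)+(K-1)\big(f(z,\mu_2)-f(z,0)\big)\preceq\dot\sigma f(z,\mu_2)=\dot z.$$

Since the system is monotone, (A.1) yields $X(\mu_1,\tau_1)\preceq z(\tau_1)$. Therefore $r(\mu_1,\tau_1)\le r(\mu_2,\sigma(\tau_1))\le r(\mu_2,\tau_2)$.

By (i) and the openness of $\mathcal S$, we can write $\mathcal S=\{\tau>T(\mu)\}$, where $T:\mathbb R_{>0}\to(0,\infty]$ is nonincreasing and upper semicontinuous. Let $0<\tau_1<\tau_2<T(\mu_2)$. Condition (7) holds for all $\mu_1$ near $\mu_2$. For these $\mu_1$ we get $r(\mu_1,\tau_1)=-\infty$, that is, $T(\mu_1)\ge\tau_1$. So $T$ is also lower semicontinuous. It follows that $\partial\mathcal S$ is the graph of $T$ over the open half-line $\{T<\infty\}$. ∎

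## Appendix B. Proof of Theorem 6

The pulses in (R1) and (R2) are not ordered, but they become ordered after a suitable delay and a first-order filter. We use this by adding the filtered input to the state, an exponentially weighted form of the transformation of Goh (1966).

**Proposition 10.** Assume the hypotheses of Theorem 6, and let $u$ and $v$ be delayed pulses. If $W(t)=\int_0^te^{L\xi}(v(\xi)-u(\xi))\,d\xi$ is nonnegative for all $t$ and zero for large $t$, then $R(u)\le R(v)$.

*Proof.* Let $\omega=e^{-Lt}W\ge0$, so that $\dot\omega=-L\omega+v-u$. The curve $z=x_u+b\omega$ starts at $x^\ast$ and lies in $\mathcal D$ by A4. Its defect with respect to $v$ is

$$\dot z-f(z,v)=f(x_u,0)-f(x_u+b\omega,0)-Lb\omega=-\int_0^\omega\big(J(x_u+\theta b)+LI\big)b\,d\theta\preceq0.$$

For large $t$, the defect vanishes and $z=x_u$. By (A.1), $x_u(t)\preceq x_v(t)$ for all large $t$. Proposition 8(a) and (A.2) complete the proof. ∎

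*Proof of Theorem 6.* (i) Property (R3) is part of Theorem 5(i). In (R1) and (R2), we have $\mu_1>\mu_2$.

For (R1), take $u=\mu_11_{[\tau_2-\tau_1,\tau_2]}$ and $v=\mu_21_{[0,\tau_2]}$. The function $W$ increases from zero on $[0,\tau_2-\tau_1]$ and decreases on $[\tau_2-\tau_1,\tau_2]$. For $t\ge\tau_2$,

$$W(t)=\frac{e^{L\tau_2}}{L}\big[\mu_2(1-e^{-L\tau_2})-\mu_1(1-e^{-L\tau_1})\big]=0.$$

Proposition 10 gives $e^{\kappa\tau_2}r_1\le e^{\kappa\tau_2}r_2$.

For (R2), take $u=\mu_21_{[0,\tau_2]}$ and $v=\mu_11_{[0,\tau_1]}$. Now $W$ increases on $[0,\tau_1]$ and decreases on $[\tau_1,\tau_2]$. For $t\ge\tau_2$,

$$W(t)=\frac1L\big[\mu_1(e^{L\tau_1}-1)-\mu_2(e^{L\tau_2}-1)\big]=0.$$

Proposition 10 gives $e^{\kappa\tau_2}r_2\le e^{\kappa\tau_1}r_1$.

(ii) The set $\Omega=\{r>a\}$ is open and nonempty, and by Theorem 5(i) it equals $\{\mu>M_a(\tau)\}$. We have $M_a(\tau)>0$, because $X(\mu,\tau)\to x^\ast$ as $\mu\to0$. Let $\tau_1<\tau_2$. By (R1),

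$$(\mu,\tau_1)\in\Omega\ \Longrightarrow\ \Big(\mu\frac{1-e^{-L\tau_1}}{1-e^{-L\tau_2}},\tau_2\Big)\in\Omega.$$

Since $a=-\infty$ or $a\ge0$, multiplication by $e^{\kappa(\tau_2-\tau_1)}$ maps $(a,\infty)$ into itself. So (R2) gives

$$(\mu,\tau_2)\in\Omega\ \Longrightarrow\ \Big(\mu\frac{e^{L\tau_2}-1}{e^{L\tau_1}-1},\tau_1\Big)\in\Omega.$$

These implications show that $M_a$ is finite everywhere. Taking infima gives (8). In particular $M_a$ is continuous, so its graph is $\partial\Omega$. For $a=-\infty$, this is the separatrix. For $a\ge0$ and $w_1\gg0$, Theorem 5(ii) gives $\partial\Omega=\{r=a\}$. ∎

## Appendix C. Proof of Theorem 7

Necessity follows in all three parts from Theorems 5 and 6, because the inequalities survive pointwise limits. For sufficiency, we build a system from a filter, a clock and a bistable variable. We first express (R1)–(R3) in terms of the filter.

**Proposition 11.** Let $\rho$ satisfy (R1)–(R3), and put $\tilde\rho(p,\tau)=\rho\big(p/(1-e^{-L\tau}),\tau\big)$. Then $\tilde\rho$ is nondecreasing in both arguments. If $\dot p=L(\mu h(t,\tau)-p)$ and $p(0)=0$, then

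$$\tilde\rho(p(t),t)\le e^{-\kappa(t-\tau)}\rho(\mu,\tau)\qquad\text{for all }t>0.\tag{C.1}$$

*Proof.* Monotonicity in the second argument is (R1). For the first, let $\mu<\mu'$ and choose $\tau'>\tau$ with $\mu(e^{L\tau'}-1)=\mu'(e^{L\tau}-1)$. By (R3) and then (R2),

$$e^{\kappa\tau}\rho(\mu,\tau)\le e^{\kappa\tau'}\rho(\mu,\tau')\le e^{\kappa\tau}\rho(\mu',\tau).$$

For $t\le\tau$, we have $\tilde\rho(p(t),t)=\rho(\mu,t)$, so (C.1) follows from (R3). For $t>\tau$, we have $p(t)=\mu(e^{L\tau}-1)e^{-Lt}$. The magnitude $\nu=p(t)/(1-e^{-Lt})$ then satisfies $\nu(e^{Lt}-1)=\mu(e^{L\tau}-1)$, so (C.1) follows from (R2). ∎

*Proof of Theorem 7.* (i) *Construction.* Let $q$ be as in (9), and put $\zeta(y)=(y-1/y)/2$. This is an increasing bijection from $\mathbb R_{>0}$ to $\mathbb R$, with

$$\zeta'q=-\zeta,\qquad\zeta(1)=0,\qquad\zeta'(1)=1.$$

We set $\zeta(0)=-\infty$. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

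Enumerate the triples $(p_j,\tau_j,y_j)$ of positive rationals with $\zeta(y_j)<\tilde\rho(p_j,\tau_j)$. There are infinitely many, because $\{\tilde\rho>-\infty\}$ is open and nonempty. Put $c_j=1-e^{-L\tau_j}$. For each $k\ge1$, consider on $\mathbb R^3$ the system

$$\begin{aligned}
\dot p&=L(u-p),\\
\dot c&=L(\chi(kp)-c),\\
\dot y&=\kappa q(y)+k\sum_{j=1}^k\chi\big(k(p-p_j)\big)\,\chi\big(k(c-c_j)\big)\,\chi\big(k(y_j-y)\big).
\end{aligned}\tag{C.2}$$

The field is smooth, globally Lipschitz and nondecreasing in $u$, and its Jacobian has nonnegative off-diagonal entries. The system is therefore monotone. It satisfies A1, and A4 with $b=(L,0,0)^T$.

When $u=0$, both $p$ and $c$ tend to zero, and the sum vanishes after a time depending only on $p(0)$. From then on, $\dot y=\kappa q(y)$. For given $p(0)$ and $c(0)$, at most one value of $y(0)$ leads to $y=0$ at that time. All other values give $y\to\pm1$. Thus A2 holds with

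$$x^\ast=(0,0,-1),\qquad x^\bullet=(0,0,1),\qquad J(x^\bullet)=\operatorname{diag}(-L,-L,-\kappa).$$

Let $r_k$ be the switching function. Fix a pulse $(\mu,\tau)$, and let $(p,c,y)(t)$ be its trajectory from $x^\ast$. If the pulse switches, (3) gives

$$r_k(\mu,\tau)=\lim_{t\to\infty}e^{\kappa(t-\tau)}\zeta(y(t)).\tag{C.3}$$

*Upper bound.* The function $\bar y(t)=\zeta^{-1}\big(e^{-\kappa(t-\tau)}\rho(\mu,\tau)\big)$ solves $\dot y=\kappa q(y)$. It is identically zero if $\rho(\mu,\tau)=-\infty$.

Suppose that the first two factors of the $j$th term in (C.2) are nonzero at time $t$. Then $p(t)>p_j$. Also $t>\tau_j$, because $c_j<c(t)\le1-e^{-Lt}$. By Proposition 11,

$$\zeta(y_j)<\tilde\rho(p_j,\tau_j)\le\tilde\rho(p(t),t)\le\zeta(\bar y(t)),$$

so the third factor vanishes at $y=\bar y(t)$. Hence $\bar y$ solves the third equation of (C.2) with the same $p(t)$ and $c(t)$. Since $y(0)=-1<\bar y(0)$, uniqueness gives $y<\bar y$ at all times. If $\rho(\mu,\tau)=-\infty$, the pulse therefore does not switch. Together with (C.3), this gives $r_k(\mu,\tau)\le\rho(\mu,\tau)$ in every case.

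*Lower bound.* Let $a<\rho(\mu,\tau)$ be real, and put $\eta=\zeta^{-1}(a)$. By lower semicontinuity, there is an index $j$ with $p_j<p(\tau)$, $\tau_j<\tau$ and $y_j>\eta$.

As $k\to\infty$, we have $\chi(kp(t))\to1$ for each $t>0$. Hence $c(t)\to1-e^{-Lt}$ uniformly on $[0,\tau]$. There is thus a $\delta>0$ such that, for all large $k$, the $j$th product in (C.2) equals $1$ whenever $t\in[\tau-\delta,\tau]$ and $y\le\eta$.

We always have $y\ge-1$. So on this time interval, $\dot y\ge k-\kappa\max_{[-1,\eta]}|q|$ whenever $y\le\eta$. For large $k$, this forces $y(\tau)\ge\eta$. Afterwards $\dot y\ge\kappa q(y)$, which gives

$$y(t)\ge\zeta^{-1}\big(ae^{-\kappa(t-\tau)}\big),\qquad t\ge\tau.$$

The pulse therefore switches, and $r_k(\mu,\tau)\ge a$ by (C.3). It follows that A3 holds for all large $k$ and that $r_k\to\rho$ pointwise.

(ii) A function $M$ satisfying (8) is continuous and decreasing. Let $\rho=0$ on $\{\mu>M(\tau)\}$ and $\rho=-\infty$ elsewhere. This function is lower semicontinuous. The upper bound in (8) gives (R1), the lower bound gives (R2), and (R3) holds because $M$ decreases.

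Let $M^{(k)}$ be the separatrices of the systems built in (i). Since $r_k\le\rho$, we have $M^{(k)}\ge M$. Since $r_k\to\rho$, every pulse with $\mu>M(\tau)$ switches for large $k$. Hence $M^{(k)}\to M$ pointwise.

(iii) Delete the first equation of (C.2), put $p=u$, and take $\tilde\rho=\rho$. The result is a smooth monotone system on $\mathbb R^2$. By hypothesis, $\tilde\rho$ is nondecreasing in both arguments, and (R3) gives (C.1) for $t\le\tau$. For $t>\tau$ we have $p=0$, so the sum in (C.2) vanishes and (C.1) is not needed. The verification of A1–A3 and the two bounds in (i) then apply unchanged. ∎
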